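# The price of safety: optimal safe balls after $N$ gradient evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe screening relies on balls certified to contain the dual solution of $\min_x f(Ax)+g(x)$, where $f,g$ are convex and $f$ is smooth. We determine how small a deterministic method can make such a ball with $N$ gradient evaluations. If a minimizer is known to lie within distance $M$ of the starting point, the optimal radius is exactly $M/t_N$ in normalized units, for an explicit sequence $t_N\sim N$. If the minimizer happens to lie at a smaller distance $R$, the optimal squared radius is asymptotic to
$$N^{-2}\inf_{0<\vartheta<\pi/2}\vartheta\,(R^2\tan\vartheta+M^2\cot\vartheta),$$
and our upper and lower bounds match up to one gradient evaluation. For $R\ll M$, the dual solution can thus be estimated to accuracy $R/N$ but certified only to accuracy $\sqrt{\pi RM}/N$. The same law governs certified bounds on the objective error. We also find the exact worst-case margin above which features of an $\ell_1$-regularized problem can be safely discarded.

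## 1. Introduction

### 1.1 Context and state of the art

We study the problem
$$\min_{x\in\mathbb R^n}\ P(x):=f(Ax)+g(x),\tag{P}$$
where $A\in\mathbb R^{m\times n}$ has norm at most $\sigma$, the functions $f,g$ are closed, proper and convex, and $\nabla f$ is $\alpha^{-1}$-Lipschitz. The dual problem
$$\max_{u\in\mathbb R^m}\ D(u):=-f^*(-u)-g^*(A^\top u)\tag{D}$$
has a unique solution $u^\star$. A *safe ball* is a ball that provably contains $u^\star$. Such balls drive safe screening [6]: if $g=\lambda\|\cdot\|_1$ and $|\langle a_j,u\rangle|<\lambda$ throughout the ball, then feature $j$ vanishes in every minimizer and can be removed.

For a feasible pair $(x,u)$, the GAP ball [7] has squared radius $2(P(x)-D(u))/\alpha$. Tran, Elvira, Dang and Herzet [19] reduced this by at least half with their RYU ball, obtained by applying a refined Fenchel–Young inequality twice. They also showed that each earlier ball equals or contains a RYU ball. This settles the comparison between existing constructions, but leaves two questions.

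1. How small can a safe ball be made with a given amount of work, when both the solver and the construction may be chosen freely?
2. Does the radius shrink in proportion when the starting point happens to be close to a solution?

The second question matters because solvers are usually warm-started, and computed duality gaps are often much larger than the true error [14].

Upper bounds on the time needed for screening are given in [15]. Exact oracle complexities are known for the objective value [4, 5, 10, 11] and, under strong convexity, for the distance to the primal solution [20]. In those results the initial condition is promised to the method. A safe ball must remain valid even when the start is worse than hoped. Computable accuracy certificates are studied in [3, 8, 16], but we are not aware of a published answer to either question.

### 1.2 Contributions

We answer both questions for methods that access $f$ through its values, its gradients and the values of $f^*$. Let $M$ be a known bound on the distance from the starting point to a minimizer. The ball must be safe whenever this bound holds. Its radius is measured on the instances whose distance is in fact at most $R\le M$.

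The answers involve the sequence
$$t_0=0,\qquad t_k=1+\sqrt{1+t_{k-1}^2},\tag{1}$$
and the function
$$H(R,M):=\inf_{0<\vartheta<\pi/2}\vartheta\,(R^2\tan\vartheta+M^2\cot\vartheta).\tag{2}$$

| Task | Optimal guarantee | Result |
|---|---|---|
| Estimate $u^\star$, without certificate | $=\sigma R/(\alpha t_N)$ | Theorem 1, Proposition 3 |
| Safe ball, $R=M$ | $=\sigma M/(\alpha t_N)$ | Theorem 1 |
| Safe ball, $R\le M$ | $\sim\sigma\sqrt{H(R,M)}/(\alpha N)$ | Theorem 1 |
| Certified objective error | $\sim L\,H(R,M)/N^2$ | Proposition 5 |
| Screening margin, $R=M$ | $=2LM/t_N$ | Proposition 6 |

*Table 1. Optimal guarantees after $N$ gradient evaluations, with $L=\sigma^2/\alpha$.*

The function $H$ has two regimes. For $R\ge M/\sqrt3$ it equals $M^2$, so a moderately good start brings no gain to leading order. For $R\ll M$ it is close to $\pi RM$. Certifying a given accuracy then takes about $\sqrt{\pi M/R}$ times more evaluations than reaching it.

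The upper bounds come from two explicit methods. The first needs neither $R$ nor $N$. It is exactly optimal for $R=M$, and asymptotically within $13\%$ of the optimum for every $R$. The second uses two momentum sequences, one to find the solution and one to certify it. It is optimal for any prescribed $R$, up to one evaluation.

The lower bounds rest on one observation: an uncertified decrease $\varepsilon$ of the objective leaves room to hide a displacement $\sqrt{\varepsilon/\alpha}$ of the dual solution.

### 1.3 Paper organization

Section 2 fixes the notation and Section 3 the computational model. Section 4 states the results and relates them to earlier work. The proofs are in Appendices A to D.

## 2. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $a_j$ for the $j$th column of $A$, and $\mathbf 1$ for the all-ones vector. The closed ball with center $c$ and radius $r$ is $\mathcal B(c,r)$. The conjugate and subdifferential of $h$ are $h^*$ and $\partial h$, and
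$$\operatorname{prox}_{h}(v):=\arg\min_x\ h(x)+\tfrac12\|x-v\|^2 .$$
Throughout, $0<R\le M$ and $L=\sigma^2/\alpha$.

## 3. Optimization framework

An *instance* is a tuple $(f,g,A,x_0)$ such that:

- **(H1)** $f$ and $g$ are closed, proper and convex;
- **(H2)** $f$ is differentiable on $\mathbb R^m$ and $\nabla f$ is $\alpha^{-1}$-Lipschitz;
- **(H3)** $\|A\|\le\sigma$ and (P) has a minimizer.

A point $x^\star$ is a minimizer if and only if $-A^\top\nabla f(Ax^\star)\in\partial g(x^\star)$. In that case $u^\star=-\nabla f(Ax^\star)$; see [19, Section 3].

Let $\mathcal I(R)$ be the set of instances, of all dimensions, that have a minimizer in $\mathcal B(x_0,R)$. A valid bound $M$ is often available. For example, if $f\ge0$ and $g=\lambda\|\cdot\|_1$, one may take $M=\|x_0\|+P(x_0)/\lambda$.

An *$N$-procedure* is a deterministic algorithm with unlimited computing power that knows $\alpha,\sigma,A,g,x_0,R,M$. It learns about $f$ by evaluating $(f,\nabla f)$ at no more than $N$ points of $\mathbb R^m$, and $f^*$ at finitely many points, all chosen adaptively. This covers any gradient-based solver followed by a GAP or RYU construction.

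A procedure is *$M$-safe* if the ball it returns contains $u^\star$ on every instance of $\mathcal I(M)$. Our object of study is
$$r_N(R,M):=\inf_{M\text{-safe }N\text{-procedures}}\ \ \sup_{\mathcal I(R)}\ (\text{returned radius}).$$

**Normalization.** Replace $(f,g,A)$ by $(f(\sigma\,\cdot)/L,\ g/L,\ A/\sigma)$. This preserves the minimizers, divides $P$ by $L$ and multiplies $u^\star$ by $\alpha/\sigma$. We therefore take $\alpha=\sigma=1$ in all constructions and proofs.

**Reduction.** For the constructions we can also eliminate $A$. Define the isometry $Ux:=(Ax,(I-A^\top A)^{1/2}x)$ from $\mathbb R^n$ to $\mathbb R^{m+n}$. Set $F(z,z'):=f(z)$ and $G(Ux):=g(x)$, with $G=+\infty$ outside the range of $U$. Then (P) is isometric to
$$\min_x\ F(x)+G(x),\tag{3}$$
where $\nabla F$ is $1$-Lipschitz. When working on (3), we keep the names $x_0,x^\star$ for $Ux_0,Ux^\star$. Since
$$p^\star:=\nabla F(x^\star)=(-u^\star,0),$$
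a ball containing $p^\star$ yields a ball of the same radius containing $u^\star$.

The matrix square root never has to be computed. Indeed $\operatorname{prox}_{\gamma G}(v)=U\operatorname{prox}_{\gamma g}(U^\top v)$, so it suffices to store $U^\top v$ and the first block of each vector $v$. A proximal step then costs one product with $A$, and a gradient one product with $A^\top$.

## 4. The optimal radius and its connection to the state of the art

For $\delta\in(0,\infty)^N$ and $\varepsilon\ge0$, let
$$\Delta_k:=\sum_{j>k}\delta_j,\qquad S(\delta,\varepsilon):=\sum_{k=1}^N\frac{(\Delta_{k-1}+\varepsilon)^2}{\delta_k}.$$
The optimal radius is described by a convex program in $N+1$ variables:
$$E_N(R,M):=\max\{\varepsilon>0:\ S(\delta,0)\le R^2,\ \ S(\delta,\varepsilon)\le M^2,\ \ \delta\in(0,\infty)^N\}.\tag{4}$$

**Theorem 1 (Optimal safe radius).**

*(i) For every $N\ge1$,*
$$r_N(M,M)=\frac{\sigma M}{\alpha\,t_N}.$$

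*(ii) For every $N\ge2$,*
$$E_N(R,M)\ \le\ \Big(\frac\alpha\sigma\,r_N(R,M)\Big)^2\ \le\ E_{N-1}(R,M).$$

The upper bounds are Propositions 3 and 4 below. The lower bounds are proved in Appendix C.2.

Part (ii) determines the complexity up to one evaluation. If $N_0\ge1$ is the least integer with $E_{N_0}(R,M)\le(\alpha r/\sigma)^2$, then radius $r$ requires $N_0$ evaluations and can be reached with $N_0+1$. The next lemma makes the value explicit.

**Lemma 2.** *For every $N\ge1$,*
$$\frac{H(R,M)}{(N+1)(N+1+\ln N)}\le E_N(R,M)\le\frac{H(R,M)}{N^2}.$$
*Moreover $\pi R(M-R)\le H(R,M)\le\min(\pi RM,M^2)$, and $H(R,M)=M^2$ if and only if $R\ge M/\sqrt3$.*

The proof is in Appendix D. The loss caused by certification is reminiscent of the limited adaptivity of honest confidence balls in statistics [13]. An upper bound of order $\sqrt{RM}/N$ can also be derived from methods that make subgradients small [12]. Theorem 1 shows that this order is unavoidable and identifies the constant.

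### 4.1 One ball for all distances

We work on (3). Put $\beta_k:=t_k/2-1$ and $\gamma_k:=t_k/2+1$. Starting from $w_0=x_0$ and $q_0=0$, iterate for $k\ge1$:
$$\begin{aligned}
y_k&=(1-2/t_k)(w_{k-1}+q_{k-1})+(2/t_k)\,x_{k-1},\\
p_k&=\nabla F(y_k),\qquad w_k=y_k-p_k,\\
v_k&=x_{k-1}+\beta_kq_{k-1}-t_kp_k,\\
x_k&=\operatorname{prox}_{\gamma_kG}(v_k),\qquad q_k=(x_k-v_k)/\gamma_k .
\end{aligned}\tag{5}$$
After $N$ steps, let $\omega_k:=\gamma_k^2-\beta_{k+1}^2$ for $k<N$ and $\omega_N:=\gamma_N^2$, and set
$$c_N:=t_N^{-2}\sum_{k=1}^N\omega_kq_k,\qquad \rho_N:=\|x_N-x_0\|.$$

**Proposition 3.** *Every minimizer $x^\star$ satisfies*
$$\|x^\star-x_N\|^2+t_N^2\|p^\star-c_N\|^2\le\|x^\star-x_0\|^2.\tag{6}$$
*Consequently, the ball with center $c_N$ and radius*
$$t_N^{-1}\sqrt{\rho_N(2M-\rho_N)}\ \le\ M/t_N$$
*is $M$-safe. For every $R\le M$, its radius on $\mathcal I(R)$ is at most $\frac2{\sqrt\pi}\sqrt{H(R,M)}/t_N$.*

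The proof is in Appendix B.1. Since $t_N\ge N+1$, this ball is asymptotically within a factor $2/\sqrt\pi<1.13$ of the optimum, for all $R$ at once.

By (6), the center has error at most $R/t_N$ on $\mathcal I(R)$. No estimator does better, because a smaller error bound would give an $R$-safe ball contradicting Theorem 1(i).

The sequence $t_k/2$ is the one used in the optimized gradient method [11]. The closest method to (5) is Prox-ITEM [20] in the limit of vanishing strong convexity. It corresponds to replacing $(\beta_k,\gamma_k)$ by $(0,t_k)$, and its Lyapunov function gives $\|p^\star-q_N\|\le\sqrt2R/t_N$.

### 4.2 The optimal ball for a given distance

Let $(\delta,\varepsilon)$ solve (4), and let $\kappa,\kappa'\ge0$ be Lagrange multipliers of its two constraints (Lemma 10). Define
$$h_k:=\frac{\Delta_{k-1}}{\delta_k},\qquad h_k':=\frac{\Delta_{k-1}+\varepsilon}{\delta_k},\qquad b_k:=2\kappa h_k,\qquad b_k':=2\kappa'h_k',$$
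and $C_k:=\sum_{j\le k}(b_j+b_j')$. Starting from $w_0=z_0=z_0'=x_0-\nabla F(x_0)$, iterate for $k=1,\dots,N$:
$$\begin{aligned}
v_k&=(C_{k-1}w_{k-1}+b_kz_{k-1}+b_k'z_{k-1}')/C_k,\\
y_k&=\operatorname{prox}_G(v_k),\qquad w_k=y_k-\nabla F(y_k),\qquad x_k=\operatorname{prox}_G(w_k),\\
z_k&=z_{k-1}-h_k(y_k-x_k),\qquad z_k'=z_{k-1}'-h_k'(y_k-x_k).
\end{aligned}\tag{7}$$
This uses $N+1$ gradient evaluations. Put $q_k:=x_k-w_k$ and
$$\begin{aligned}
\Phi_k&:=F(y_k)-\tfrac12\|\nabla F(y_k)\|^2+G(x_k)+\tfrac12\|q_k\|^2,\\
\ell_k(w)&:=\Phi_k+\langle y_k-x_k,\,w-w_k\rangle .
\end{aligned}$$
The center and the certificate are
$$c:=\frac12\Big(q_N+\sum_{k=1}^Nb_k'q_k\Big),\qquad \Gamma:=\Phi_N-\min_{w\in\mathcal B(w_0,M)}\ \sum_{k=1}^Nb_k'\ell_k(w).$$
The minimum is explicit, since the functions $\ell_k$ are affine.

**Proposition 4.** *On $\mathcal I(M)$,*
$$\|p^\star-c\|^2\le\Gamma\qquad\text{and}\qquad(F+G)(x_N)-\min(F+G)\le\Gamma .$$
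*On $\mathcal I(R)$, one has $\Gamma\le E_N(R,M)$.*

The proof is in Appendix B.2. It combines three ingredients:

- The value $\Phi_k$ is the forward–backward envelope [18]. Read as a function of $w_k$, as in backward–forward splitting [1], it satisfies a convexity inequality.
- We accelerate this function in the manner of Güler's second proximal method [9], but with two momentum sequences.
- We convert the gap $\Gamma$ into a ball by the two-sided argument of [19]. A one-sided argument would lose a factor $\sqrt2$ in the radius, so the RYU gain is what makes our bounds meet.

### 4.3 Certified objective errors

Consider $N$-procedures that return a point $\hat x$ and a number $\Gamma$, with $P(\hat x)-\min P\le\Gamma$ on $\mathcal I(M)$. Let $e_N(R,M)$ be the infimum, over such procedures, of the worst value of $\Gamma$ on $\mathcal I(R)$.

**Proposition 5.** *For $N\ge2$,*
$$L\,E_{N+1}(R,M)\le e_N(R,M)\le L\,E_{N-1}(R,M).$$

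The proof is in Appendix C.3. The optimal uncertified error is asymptotic to $LR^2/N^2$ [4, 10]. For $R\ll M$, a rigorous stopping test can only guarantee about $\pi LRM/N^2$.

### 4.4 Screening with arbitrary tests

One might hope to do better with regions other than balls, or with tests that use no region at all. Restrict attention to instances with $g=\lambda\|\cdot\|_1$ for some $\lambda>0$. The *margin* of feature $j$ is $\lambda-|\langle a_j,u^\star\rangle|$.

A screening procedure is $M$-safe if, on $\mathcal I(M)$, the features it discards vanish in every minimizer. Let $\mu_N(R,M)$ be the infimum of the numbers $\mu$ for which some $M$-safe $N$-procedure discards, on $\mathcal I(R)$, every feature of margin greater than $\mu$.

**Proposition 6.** *For $N\ge1$,*
$$L\sqrt{E_N(R,M)}\le\mu_N(R,M)\le2\sigma\,r_N(R,M),\qquad\mu_N(M,M)=\frac{2LM}{t_N}.$$

The proof is in Appendix C.4. For $R=M$, the ordinary sphere test with the ball of Proposition 3 is therefore optimal among all tests in this model.

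### 4.5 The Lasso with a known loss

The order $\sqrt{RM}/N$ is not an artifact of hiding $f$. It also appears when the loss is known and the cost is counted in matrix–vector products.

**Proposition 7.** *Let $f=\frac12\|y-\cdot\|^2$ and $g=\lambda\|\cdot\|_1$. Consider a deterministic algorithm that knows $y,\lambda,x_0$ and $\|A\|\le1$, and accesses $A$ through $K\ge1$ products with $A$ or $A^\top$. If its ball is safe on all such instances of $\mathcal I(M)$, then on one such instance of $\mathcal I(R)$ its radius is at least*
$$\frac{\sqrt{R(M-R)}}{2(K+1)}.$$

The proof is in Appendix C.5. Method (5) uses two products per iteration, so it attains this order for $R\le M/2$.

## 5. Conclusion

We determined the smallest safe radius attainable with $N$ gradient evaluations, exactly for $R=M$ and up to one evaluation for $R<M$. For a good start, the radius is governed by the geometric mean of the true distance and its known bound. A tight a priori bound is thus as valuable for screening as a good warm start.

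Our lower bounds concern deterministic methods in high dimension. The sharp constants are specific to the gradient model and may change if the proximal operator of $f$ is available. We do not know whether a single method can attain the constant $H(R,M)$ for all $R$ simultaneously.

## Appendix A. Convex analysis

Consider (3). To a point $y$ we associate
$$p=\nabla F(y),\qquad w=y-p,\qquad x=\operatorname{prox}_G(w),\qquad q=x-w,$$
$$\psi(y)=F(y)-\tfrac12\|p\|^2,\qquad\Phi(y)=\psi(y)+G(x)+\tfrac12\|q\|^2.$$
Primed symbols refer to a second point $y'$. For $y=x^\star$ we have $x=x^\star$, $q=p^\star$ and $\Phi(x^\star)=P^\star:=\min(F+G)$. We write $w^\star:=x^\star-p^\star$.

**Lemma 8.** *For all $y,y'$, we have $\psi(y')\ge\psi(y)+\langle p,w'-w\rangle$ and $\|w-w'\|\le\|y-y'\|$.*

*Proof.* The first claim is a rearrangement of
$$F(y')\ge F(y)+\langle p,y'-y\rangle+\tfrac12\|p'-p\|^2,$$
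which holds for convex $F$ with $1$-Lipschitz gradient [2, Theorem 5.8]. This is a form of the refined Fenchel–Young inequality. Exchanging $y,y'$ and adding gives $\langle p-p',w-w'\rangle\ge0$. The second claim follows because $y-y'=(w-w')+(p-p')$. ∎

**Lemma 9.** *For all $y,y'$, we have $(F+G)(x)\le\Phi(y)$ and*
$$\Phi(y')\ge\Phi(y)+\langle y-x,\,w'-w\rangle+\tfrac12\|q'-q\|^2.$$

*Proof.* Smoothness gives
$$F(x)\le F(y)+\langle p,x-y\rangle+\tfrac12\|x-y\|^2=\psi(y)+\tfrac12\|q\|^2,$$
which is the first claim. Since $-q\in\partial G(x)$ and $x'-x=(w'-w)+(q'-q)$,
$$G(x')+\tfrac12\|q'\|^2\ge G(x)+\tfrac12\|q\|^2-\langle q,w'-w\rangle+\tfrac12\|q'-q\|^2 .$$
Add the first inequality of Lemma 8 and use $p-q=y-x$. ∎

**Lemma 10.** *The maximum in (4) is attained. There are multipliers $\kappa\ge0$ and $\kappa'>0$ such that, in the notation of Section 4.2,*
$$\sum_{k=1}^Nb_k'=1,\qquad C_k=\kappa h_k^2+\kappa'h_k'^2,\qquad E_N(R,M)=\kappa R^2+\kappa'M^2.\tag{8}$$
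*Moreover, for all positive $\tilde\delta$ and $\tilde\varepsilon$,*
$$\tilde\varepsilon\le\kappa S(\tilde\delta,0)+\kappa'S(\tilde\delta,\tilde\varepsilon).\tag{9}$$

*Proof.* The function $S$ is convex and positively homogeneous of degree one. Scaling any positive point down therefore gives a strictly feasible point. Feasible points satisfy $\varepsilon^2/M^2\le\delta_k\le R^2$. They also satisfy $4\varepsilon\le M^2$, by the term $k=N$ of $S$. Hence the maximum is attained, and multipliers exist by Slater's condition.

The function $\kappa S(\delta,0)+\kappa'S(\delta,\varepsilon)-\varepsilon$ is stationary at the optimum. Its derivatives in $\varepsilon$ and in $\delta_k$ give the first two identities of (8), and the first forces $\kappa'>0$. This function is convex and homogeneous, so its stationary value is zero and is its minimum. This proves (9) and, with complementary slackness, the last identity of (8). ∎

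## Appendix B. Proofs related to the construction of the balls

### B.1 Proof of Proposition 3

From (1),
$$t_k^2-t_{k-1}^2=2t_k=\gamma_k^2-\beta_k^2,\qquad t_{k-1}^2=2t_k\beta_k .$$
Also $\beta_1=0$, and $0\le\beta_{k+1}<\gamma_k$ because $t_{k+1}\le t_k+2$. Hence the weights $\omega_k$ are positive and sum to $t_N^2$.

Set $\phi_0:=0$ and, for $k\ge1$,
$$\phi_k:=\psi(y_k)-\psi(x^\star)-\langle p^\star,w_k-w^\star\rangle,$$
$$d_k:=p_k-p^\star,\qquad e_k:=x^\star-x_{k-1}+\beta_k(p^\star-q_{k-1}).$$
Lemma 8 gives
$$0\le\phi_k\le\langle d_k,w_k-w^\star\rangle,\qquad\phi_k-\phi_{k-1}\le\langle d_k,w_k-w_{k-1}\rangle\quad(k\ge2).$$
Combining the two upper bounds with weights $2t_k$ and $t_{k-1}^2$ (the latter is zero for $k=1$), we get
$$t_k^2\phi_k-t_{k-1}^2\phi_{k-1}\le\langle d_k,\ t_k^2w_k-t_{k-1}^2w_{k-1}-2t_kw^\star\rangle .$$
By (5), $t_k^2y_k=t_{k-1}^2w_{k-1}+2t_k(x_{k-1}+\beta_kq_{k-1})$. The second argument of the inner product therefore equals $-2t_ke_k-t_k^2d_k$, and
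$$t_k^2\phi_k-t_{k-1}^2\phi_{k-1}\le\|e_k\|^2-\|e_k+t_kd_k\|^2.\tag{10}$$

Next,
$$e_k+t_kd_k=x^\star-\gamma_kp^\star-v_k=(x^\star-x_k)-\gamma_k(p^\star-q_k).$$
Since $-q_k\in\partial G(x_k)$ and $-p^\star\in\partial G(x^\star)$, we have $\langle x^\star-x_k,p^\star-q_k\rangle\le0$. Thus, for every $\beta\ge0$,
$$\|e_k+t_kd_k\|^2\ge\|x^\star-x_k+\beta(p^\star-q_k)\|^2+(\gamma_k^2-\beta^2)\|p^\star-q_k\|^2 .$$
Take $\beta=\beta_{k+1}$ for $k<N$, so that the first term on the right is $\|e_{k+1}\|^2$. Take $\beta=0$ for $k=N$. Summing (10) yields
$$t_N^2\phi_N+\|x^\star-x_N\|^2+\sum_{k=1}^N\omega_k\|p^\star-q_k\|^2\le\|x^\star-x_0\|^2,$$
and Jensen's inequality gives (6).

If $\|x^\star-x_0\|\le M$, then (6) implies
$$t_N^2\|p^\star-c_N\|^2\le2\langle x^\star-x_0,x_N-x_0\rangle-\rho_N^2\le\rho_N(2M-\rho_N)\le M^2 .$$
So the ball is $M$-safe.

On $\mathcal I(R)$, (6) gives $\rho_N\le2R$. With $R':=\min(R,M/2)$, Lemma 2 then gives
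$$\rho_N(2M-\rho_N)\le4R'(M-R')\le\tfrac4\pi H(R',M)\le\tfrac4\pi H(R,M).\qquad∎$$

### B.2 Proof of Proposition 4

**Safeness.** Lemma 9, applied in both directions, gives
$$P^\star\ge\ell_k(w^\star)+\tfrac12\|p^\star-q_k\|^2,\qquad\Phi_N\ge P^\star+\tfrac12\|p^\star-q_N\|^2.\tag{11}$$
Choose $x^\star$ closest to $x_0$. By Lemma 8, $\|w^\star-w_0\|\le\|x^\star-x_0\|\le M$. Using $\sum_kb_k'=1$, we obtain
$$\Gamma\ge\Phi_N-\sum_kb_k'\ell_k(w^\star)\ge\tfrac12\|p^\star-q_N\|^2+\tfrac12\sum_kb_k'\|p^\star-q_k\|^2\ge\|p^\star-c\|^2 .$$
Likewise $\Gamma\ge\Phi_N-P^\star\ge(F+G)(x_N)-P^\star$.

**Size.** Let $d_k:=y_k-x_k$. Firm nonexpansiveness of $\operatorname{prox}_G$ gives
$$\langle d_k,v_k-w_k\rangle\ge\|d_k\|^2 .$$
Lemma 9 gives $\Phi_{k-1}\ge\ell_k(w_{k-1})$ for $k\ge2$. For $k=1$ the corresponding term below is absent, since $C_0=0$. For any $w\in\mathcal B(w_0,M)$, we therefore have
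$$\begin{aligned}
&C_k\Phi_k-C_{k-1}\Phi_{k-1}-b_k\ell_k(w^\star)-b_k'\ell_k(w)\\
&\quad\le\langle d_k,\ C_kw_k-C_{k-1}w_{k-1}-b_kw^\star-b_k'w\rangle\\
&\quad=C_k\langle d_k,w_k-v_k\rangle+b_k\langle d_k,z_{k-1}-w^\star\rangle+b_k'\langle d_k,z_{k-1}'-w\rangle\\
&\quad\le\kappa\big(\|z_{k-1}-w^\star\|^2-\|z_k-w^\star\|^2\big)+\kappa'\big(\|z_{k-1}'-w\|^2-\|z_k'-w\|^2\big).
\end{aligned}$$
The last step uses $C_k=\kappa h_k^2+\kappa'h_k'^2$. On $\mathcal I(R)$ we have $\|w^\star-w_0\|\le R$, so summing over $k$ gives
$$\sum_kb_k\big(\Phi_N-\ell_k(w^\star)\big)+\Phi_N-\sum_kb_k'\ell_k(w)\le\kappa R^2+\kappa'M^2=E_N(R,M).$$
The first sum is nonnegative by (11). Maximizing over $w$ gives $\Gamma\le E_N(R,M)$. ∎

## Appendix C. Proofs of the lower bounds

### C.1 A family of indistinguishable losses

We use a chain of orthogonal affine pieces, as in the lower bounds for objective values [4, 10]. We add a last piece whose slope lies in a complementary subspace. This slope will determine the dual solution.

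Fix $0<\varepsilon<E_N(R,M)$. In particular $\varepsilon<M^2$. By homogeneity, there is $\delta$ with
$$S(\delta,0)<R^2,\qquad S(\delta,\varepsilon)<M^2.\tag{12}$$
Let $d\ge2N+1$, and split $\mathbb R^{2d}=V\oplus V'$ into its first and last $d$ coordinates. Choose the following slopes and offsets:

- $s_0=0$ and $o_0=-M^2$;
- pairwise orthogonal $s_1,\dots,s_N\in V$, with $\|s_k\|^2=\delta_k$ and $o_k=\Delta_{k-1}$;
- $s_{N+1}=s\in V'\setminus\{0\}$ and $o_{N+1}=o\le0$.

Define
$$f_{s,o}(z):=\max_{\theta\ge0,\ \sum_k\theta_k=1}\ \sum_{k=0}^{N+1}\Big(\theta_k\big(o_k+\langle s_k,z\rangle\big)-\tfrac12\theta_k^2\|s_k\|^2\Big).\tag{13}$$
At a point $p=\sum_k\theta_ks_k$ of the simplex $\operatorname{conv}\{s_0,\dots,s_{N+1}\}$, the conjugate of $f_{s,o}$ equals $\frac12\|p\|^2-\sum_k\theta_ko_k$. It is $+\infty$ elsewhere. This conjugate is $1$-strongly convex, so $f_{s,o}$ satisfies (H1)–(H2) with $\alpha=1$ [2, Theorem 5.26]. Its gradient is $\sum_k\theta_ks_k$, where $\theta$ attains the maximum in (13).

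For $\eta\ge0$, put
$$x(\eta):=-\sum_{k=1}^N\frac{\Delta_{k-1}+\eta}{\delta_k}\,s_k\in V,\qquad\text{so that}\quad\|x(\eta)\|^2=S(\delta,\eta).$$

**Lemma 11.** *Let $z'\in V'$, and suppose that $\eta:=\|s\|^2-o-\langle s,z'\rangle$ lies in $[0,M^2]$. At the point $x(\eta)+z'$, the function $f_{s,o}$ has gradient $s$ and value $\frac12\|s\|^2-\eta$.*

*Proof.* Consider the vertex $\theta_{N+1}=1$. The partial derivatives of the concave objective in (13) there equal $-\eta$ for $k\ge1$, and $-M^2\le-\eta$ for $k=0$. This vertex is therefore a maximizer. ∎

**Lemma 12.** *For every $N$-procedure, there are $s_1,\dots,s_N$ as above, a subspace $W\subseteq V'$ of codimension at most $N$, and a finite union $\Lambda$ of lines through the origin, with the following properties. The procedure receives the same answers for all $f_{s,o}$ with $0\ne s\in W\setminus\Lambda$ and $o\le0$. Its $k$th gradient query is orthogonal to $s_k$.*

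*Proof.* We may assume that exactly $N$ gradient queries $z_1,\dots,z_N$ are made. We choose the slopes as the queries arrive. Let $f_k$ be the function (13) built from the indices $0,\dots,k$ only.

When $z_k$ arrives, choose $s_k\in V$ of norm $\sqrt{\delta_k}$, orthogonal to $z_1,\dots,z_k$ and to $s_1,\dots,s_{k-1}$. The available subspace has dimension at least two, so we can also avoid finitely many lines. For each earlier query $p$ to $f^*$, we avoid the line spanned by the component of $p$ orthogonal to $s_1,\dots,s_{k-1}$.

Every query is answered using $f_k$, where $k$ is the number of gradient queries received so far. At the end, let $W$ consist of the vectors of $V'$ orthogonal to $z_1,\dots,z_N$. Let $\Lambda$ consist of the lines that the same rule excludes for $k=N+1$. It remains to show that the answers are those of $f_{s,o}$.

*Gradient queries.* We have $z_k\perp s_j$ for all $j\ge k$. Suppose a maximizer of (13) at $z_k$ has $\theta_j>0$ for some $j>k$. Then $\theta_k<1$, and the partial derivatives in $\theta_k$ and $\theta_j$ satisfy
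$$\Delta_{k-1}-\theta_k\delta_k>\Delta_k\ge o_j-\theta_j\|s_j\|^2 .$$
Moving mass from $j$ to $k$ increases the objective, a contradiction. So $f_{s,o}$ and $f_k$ have the same value and gradient at $z_k$.

*Conjugate queries.* Let $p$ be answered using $f_k$. The conjugates of $f_{s,o}$ and $f_k$ agree at $p$ unless $p=\sum_{i\le j}\theta_is_i$ with $j>k$ and $\theta_j>0$. In that case, the component of $p$ orthogonal to $s_1,\dots,s_{j-1}$ would be $\theta_js_j$, which our choice of $s_j$ excludes. ∎

### C.2 Proof of the lower bounds in Theorem 1

Take $g=0$ and $x_0=0$, and let $A$ be the inclusion of $V$ in $\mathbb R^{2d}$. Since $A^\top s=0$, Lemma 11 with $z'=0$ shows that the instance with loss $f_{s,o}$ has
$$x^\star=x(\|s\|^2-o),\qquad u^\star=-s,\qquad\min P=o-\tfrac12\|s\|^2,\tag{14}$$
provided $\|s\|^2-o\le M^2$.

Apply Lemma 12 to an $M$-safe procedure, and pick a unit vector $e\in W\setminus\Lambda$. Take $o=0$. By (12) and (14), the two instances with $s=\pm\sqrt\varepsilon\,e$ belong to $\mathcal I(M)$. The procedure returns the same ball on both. This ball contains $\pm\sqrt\varepsilon\,e$, so its radius is at least $\sqrt\varepsilon$.

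The same ball is returned when $s$ is a small nonzero multiple of $e$. By (12), that instance belongs to $\mathcal I(R)$. Letting $\varepsilon\uparrow E_N(R,M)$ gives
$$r_N(R,M)^2\ge E_N(R,M)\qquad(N\ge1).$$

For part (i), it remains to show that $E_N(M,M)\ge M^2/t_N^2$. Set $T_N:=M^2/t_N^2$, define $T_{k-1}:=T_k/(1-1/t_k)$, and let $\delta_k:=T_{k-1}-T_k=T_{k-1}/t_k$. Then $\Delta_{k-1}+T_N=T_{k-1}$, and
$$\frac{T_{k-1}^2}{\delta_k}=t_kT_{k-1}=t_k^2T_k-t_{k-1}^2T_{k-1}.$$
Summing gives $S(\delta,0)\le S(\delta,T_N)=t_N^2T_N=M^2$, as required. ∎

### C.3 Proof of Proposition 5

The upper bound is Proposition 4. For the lower bound, use the instances of Appendix C.2 with $N+1$ in place of $N$, and treat $A\hat x$ as the last gradient query. This query is orthogonal to the last slope in $V$. Putting all the weight of (13) on that slope gives
$$P(\hat x)\ge\Delta_N-\tfrac12\delta_{N+1}>0 .$$

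Take $s\in W\setminus\Lambda$ small and nonzero. With $o=\|s\|^2-\varepsilon$, the instance belongs to $\mathcal I(M)$ and has $\min P=\frac12\|s\|^2-\varepsilon$. The returned certificate must therefore satisfy $\Gamma\ge\varepsilon-\frac12\|s\|^2$.

With $o=0$, the instance belongs to $\mathcal I(R)$ and produces the same $\Gamma$. Let $s\to0$, and then $\varepsilon\uparrow E_{N+1}(R,M)$. ∎

### C.4 Proof of Proposition 6

Given a safe ball $\mathcal B(c,r)$, discard $j$ when $|\langle a_j,c\rangle|+\sigma r<\lambda$. This test is safe and succeeds whenever the margin exceeds $2\sigma r$. With Theorem 1(i), this proves the upper bounds.

For the lower bounds, fix $0<\mu<\sqrt\varepsilon$ and take
$$A=I_{2d},\qquad\lambda=2\mu,\qquad x_0=(2M\mathbf 1,0),\qquad v=(2\mu\mathbf 1,\mu\mathbf 1),$$
$$f(z)=f_{s,0}(z-x_0)-\langle v,z\rangle .$$
Queries to $f$ and $f^*$ translate into queries to $f_{s,0}$ and its conjugate, so Lemma 12 applies.

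The orthogonal projector onto $W$ has trace at least $d-N$. Hence some unit vector of $W$ has a coordinate, say the $j$th, of at least $\sqrt{1-N/d}$. Since $W\setminus\Lambda$ is dense in $W$, for large $d$ there is a unit vector $e\in W\setminus\Lambda$ with
$$e_j>\max\big(\mu/\sqrt\varepsilon,\ 1/\sqrt2\big).$$

Let $s=\nu e/e_j$ with $0<|\nu|\le\mu$. Then $\|s\|^2<\varepsilon$ and $\|s\|_\infty\le\mu$. By Lemma 11, at the point $x_0+x(\|s\|^2)$ we have $-\nabla f=v-s$. This vector equals $\lambda$ on the first block, where the point is positive. It lies in $[0,\lambda]$ on the second block, where the point is zero. So the point is a minimizer, the instance belongs to $\mathcal I(M)$, and feature $j$ has margin $\mu+\nu$.

Now take $\nu=-\mu$, so that $(v-s)_j=\lambda$. Let $z'$ have $j$th entry $\tau>0$ and all other entries zero. For small $\tau$, Lemma 11 shows that
$$x_0+x(\|s\|^2+\mu\tau)+z'$$
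is also a minimizer. An $M$-safe procedure therefore keeps feature $j$ on this instance, and hence for every $\nu$.

For small $\nu>0$, the instance belongs to $\mathcal I(R)$ and the margin exceeds $\mu$. If $R=M$, we may take $\nu=\mu$, which gives margin $2\mu$. Let $\mu\uparrow\sqrt\varepsilon$ and $\varepsilon\uparrow E_N(R,M)$, and recall that $E_N(M,M)\ge M^2/t_N^2$. ∎

### C.5 Proof of Proposition 7

We use the classical resisting oracle for matrix–vector products [17]. Put $J=K+1$, $m=n=2J$ and $\eta=R/(4J^{3/2})$. Let $(e_j)_{j\le J}$ and $(h_j)_{j\le J}$ be orthonormal families, with $e_1=-\mathbf 1/\sqrt n$ and $h_1$ fixed in advance. For $0<|\tau|\le1$, set
$$A_\tau:=\frac12\sum_{j<J}h_j(e_j-e_{j+1})^\top+\frac\tau2\,h_Je_J^\top .$$
Then $\|A_\tau\|\le1$. Take $x_0=2M\mathbf 1$, $\lambda=\eta/\sqrt n$ and $y=\frac12\langle e_1,x_0\rangle h_1=A_\tau x_0$.

At the $k$th product, choose $e_{k+1}$ and $h_{k+1}$ orthogonal to their predecessors and to all $k$ query vectors received so far. The answer involves only vectors already chosen and does not depend on $\tau$. The algorithm thus returns the same ball for every $\tau$.

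Let $\xi_\tau:=4\eta\sum_{j\le J}(J-j+\tau^{-2})e_j$. Then
$$A_\tau\xi_\tau=2\eta\Big(\sum_{j<J}h_j+\frac{h_J}{\tau}\Big),\qquad A_\tau^\top A_\tau\xi_\tau=\eta e_1=-\lambda\mathbf 1 .$$
If $\|\xi_\tau\|\le M$, the point $x_0+\xi_\tau$ has positive entries. It is then a minimizer, and $u^\star=-A_\tau\xi_\tau$.

For $\tau=1$, we have $\|\xi_1\|\le4\eta J^{3/2}=R$, so the instance belongs to $\mathcal I(R)$. For the two values of $\tau$ with $\tau^{-2}=1+J(M-R)/R$, we have
$$\|\xi_\tau\|\le R+4\eta\sqrt J\,(\tau^{-2}-1)=M .$$
The ball contains the two corresponding dual solutions. Its radius is therefore at least $2\eta/|\tau|\ge\sqrt{R(M-R)}/(2J)$. ∎

## Appendix D. Proof of Lemma 2

**Upper bound on $E_N$.** Let $(\delta,\varepsilon)$ be feasible in (4), and let $0<\vartheta<\pi/2$. The function
$$Q(s):=s^2\tan\vartheta+(s+\varepsilon)^2\cot\vartheta=\frac{(s+\varepsilon\cos^2\vartheta)^2+(\varepsilon\sin\vartheta\cos\vartheta)^2}{\sin\vartheta\cos\vartheta}$$
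is increasing on $[0,\infty)$. Hence
$$\sum_k\frac{\delta_k}{Q(\Delta_{k-1})}\le\int_0^\infty\frac{ds}{Q(s)}=\frac\vartheta\varepsilon .$$
By the Cauchy–Schwarz inequality,
$$N^2\le\frac\vartheta\varepsilon\sum_k\frac{Q(\Delta_{k-1})}{\delta_k}\le\frac\vartheta\varepsilon\,(R^2\tan\vartheta+M^2\cot\vartheta).$$
Taking the infimum over $\vartheta$ gives $E_N\le H/N^2$.

**Lower bound on $E_N$.** Put $Z:=(N+1)(N+1+\ln N)$. Write the multipliers of Lemma 10 as $(\kappa,\kappa')=\bar\kappa\,(\sin^2\vartheta,\cos^2\vartheta)$ with $0\le\vartheta<\pi/2$.

Suppose $\vartheta>0$. Let $\vartheta_k:=(k+1)\vartheta/(N+1)$, and choose $\tilde\delta$ with tail sums
$$\tilde\Delta_k=\sin\vartheta\cos\vartheta\,(\cot\vartheta_k-\cot\vartheta),\qquad0\le k\le N .$$
Then
$$\tilde\Delta_{k-1}^2\sin^2\vartheta+(\tilde\Delta_{k-1}+1)^2\cos^2\vartheta=\frac{\sin^2\vartheta\cos^2\vartheta}{\sin^2\vartheta_{k-1}},\qquad\tilde\delta_k=\frac{\sin\vartheta\cos\vartheta\,\sin\vartheta_0}{\sin\vartheta_{k-1}\sin\vartheta_k}.$$
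The ratio of these two quantities is
$$\sin\vartheta\cos\vartheta\,(\cot\vartheta_0+\cot\vartheta_{k-1})\le\frac{\sin\vartheta\cos\vartheta}{\vartheta}\,(N+1)\Big(1+\frac1k\Big).$$
Summing over $k$ and applying (9) with $\tilde\varepsilon=1$ gives $\bar\kappa\ge\vartheta/(Z\sin\vartheta\cos\vartheta)$. By (8),
$$E_N=\bar\kappa\,(R^2\sin^2\vartheta+M^2\cos^2\vartheta)\ge H/Z .$$

If $\vartheta=0$, take $\tilde\Delta_k=\frac{N+1}{k+1}-1$. The $k$th term of $S(\tilde\delta,1)$ is $(N+1)(1+1/k)$. Hence $\bar\kappa\ge1/Z$ and $E_N\ge M^2/Z\ge H/Z$, using the bound $H\le M^2$ proved next.

**Bounds on $H$.** Letting $\vartheta\to0$ in (2) gives $H\le M^2$. Taking $\tan\vartheta=M/R$ gives $H\le\pi RM$.

The power series of $(1-\vartheta\cot\vartheta)/\vartheta^2$ has nonnegative coefficients. On $(0,\pi/2]$, this function is therefore at most its value $4/\pi^2$ at $\pi/2$. It follows that
$$\vartheta^2+\pi\vartheta\cot\vartheta\ge\pi-(4/\pi-1)\vartheta^2\ge\pi^2/4 .$$
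By the arithmetic–geometric mean inequality,
$$(\vartheta\tan\vartheta+\pi)R^2+\vartheta\cot\vartheta\,M^2\ge2RM\sqrt{\vartheta^2+\pi\vartheta\cot\vartheta}\ge\pi RM .$$
This proves $H\ge\pi R(M-R)$.

**The threshold.** The function $\arctan T-3T/(3+T^2)$ vanishes at $0$ and has derivative $4T^4/\big((1+T^2)(3+T^2)^2\big)\ge0$. With $T=\tan\vartheta$, this gives $\vartheta(\frac13\tan\vartheta+\cot\vartheta)\ge1$. So $H=M^2$ when $R^2\ge M^2/3$.

Conversely, near $0$ the expression in (2) equals $M^2+(R^2-M^2/3)\vartheta^2+O(\vartheta^4)$. So $H<M^2$ when $R^2<M^2/3$. ∎
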